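# How Much Can Learned Weights Help in Exact Matrix Completion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under product sampling, weighted nuclear norm minimization has a weaker sufficient condition for exact recovery than the unweighted program, and Jo showed that the weights can be learned from a preliminary sample. We determine the size of this advantage and the cost of learning it. The known condition is needed only on one side of an explicit curve through the matrix. For all weights that interpolate monotonically between the uniform and the true ones, it is also necessary there, up to a factor $\log^2 n$ in the sampling rate and $1+\eta$ in coherence. Consequently, up to the same factors, no method tolerates more than twice the coherence that the unweighted program does, and the constant 2 is sharp. Gaining any part of this factor takes $\Theta(\rho^{-1}\log(\mu_0 r))$ preliminary samples in the worst case, where $\rho$ is a quantile of the sampling marginals and $\mu_0r$ exceeds a constant. For bounded rank and coherence, the worst case over admissible distributions is $n^{3/2}$ up to logarithms. Jo's bound can be nearly $n^4$.

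## 1 Introduction

Matrix completion asks us to reconstruct an $n\times n$ matrix $M$ of rank $r$ from some of its entries. If the entries are sampled uniformly and $M$ has coherence $\mu_0$, nuclear norm minimization succeeds [3, 4, 5]. It is now known to do so from the optimal order of $\mu_0rn\log n$ entries [11, 12]. When rows and columns are sampled at different rates, the usual remedy is to weight them [6, 7]. Two exact recovery results support this practice:

- Chen, Bhojanapalli, Sanghavi and Ward [2] prove recovery when *every* entry is sampled in proportion to its row and column leverage scores. For product distributions they deduce a weaker sufficient condition for suitable weights than for uniform weights.
- Jo [1] obtains the same condition with weights learned from order $\bar p_{\min}^{-2}\log n$ preliminary draws, where $\bar p_{\min}$ is the smallest marginal probability.

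A comparison of two sufficient conditions does not tell us how much weighting helps. Nor do these results say how many draws are needed. Our contributions are as follows.

1. We show that a whole staircase of entries may be exempted from the condition of [2], subject to a sharp inequality resembling Hall's marriage condition.
2. For every product distribution and a broad class of weights, we give matching necessary and sufficient recovery conditions. They show that the largest possible gain from weighting is a factor 2 in coherence.
3. We give a rule for learning weights, and lower bounds showing that its sample size is optimal.

The closest positive result on exempting entries is [8, Theorem 1]. It also handles corruptions, but at sampling rate $p_0$ it allows only $O(p_0^2n/(\mu_0r\log^4n))$ exempt entries per row and column. Near the optimal rate, for bounded $\mu_0r$, this is less than one. We allow order $n/(\mu_0r)$. Deterministic patterns and missing blocks are studied in [9, 10]. The lower bounds in [6] concern approximate prediction. Those in [2, Theorem 6] and [13] concern sampling adapted to the leverage scores.

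Section 2 states the results. Section 3 treats the preliminary sample, Section 4 proves the recovery guarantees, and Section 5 proves the lower bounds.

## 2 Main Results

Let $M=U\Sigma V^T$ be a compact singular value decomposition, and let $u_i^T,v_j^T$ be the rows of $U,V$. The *leverage scores* are $\|u_i\|^2$ and $\|v_j\|^2$, and their maximum is $\mu_0r/n$. Let $\mathcal M_K$ be the set of nonzero $n\times n$ matrices, of any rank, with $n/(\mu_0r)\ge K$. Throughout, $k\in[n]$ is an integer.

Given a nonnegative matrix $p$, the observed set $\Omega$ contains each $(i,j)$ independently with probability $\min(p_{ij},1)$. Positive diagonal weights $R,C$ *recover* $M$ if $M$ is the unique solution of

$$\min_X\|RXC\|_*\quad\text{subject to}\quad X_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega .$$

The uniform weights are $R=C=I$. "With high probability" means with probability at least $1-(2n)^{-10}$. Unless stated otherwise $\eta\in(0,1)$, and $c_\eta$ is a sufficiently large constant depending only on $\eta$.

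We call $p$ a *product* if $p_{ij}=p^r_ip^c_j$ with positive factors. We then label the indices so that both factors are nondecreasing. A learning rule does not know this labelling.

Let $\Delta_k(p)$ be the smallest sum of $k$ entries of $p$ lying in one row or one column. For a product $p$, the relaxed condition of [1, 2] for recovering $\mathcal M_k$ reads

$$\Delta_k(p)=\min\Big(p^c_1\sum_{i\le k}p^r_i,\ \ p^r_1\sum_{j\le k}p^c_j\Big)\gtrsim\log^2(2n).\tag{1}$$

A set $E\subset[n]^2$ is a *staircase* if $(i,j)\in E$ implies $[i]\times[j]\subset E$.

**Theorem 2.1.** *Let $E$ be a staircase such that*

$$\sum_{i'\le i}u_{i'}u_{i'}^T+\sum_{j'\le j}v_{j'}v_{j'}^T\preceq(1-\eta)I\quad\text{for all }(i,j)\in E.\tag{2}$$

*Suppose that $p_{ij}\ge c_\eta(\|u_i\|^2+\|v_j\|^2+n^{-10})\log^2(2n)$ for all $(i,j)\notin E$. Then uniform weights recover $M$ with high probability.*

For $E=\emptyset$ this is [2, Theorem 2], apart from the form of the negligible term $n^{-10}$. If $E$ is unobserved, (2) with $\eta=0$ is necessary (Lemma 5.1).

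For nondecreasing weights, put

$$a_i=\frac{R_i^2}{\sum_{i'\le k}R_{i'}^2},\qquad b_j=\frac{C_j^2}{\sum_{j'\le k}C_{j'}^2},\qquad\alpha_i=\sum_{i'\le i}a_{i'},\qquad\beta_j=\sum_{j'\le j}b_{j'} .$$

The guarantees of [1, 2] require $p_{ij}\gtrsim(a_i+b_j)\log^2(2n)$ for all $(i,j)$. The quantity that actually governs recovery is

$$\Gamma_k=\min\Big\{\frac{p_{ij}}{a_i+b_j}\ :\ \alpha_i+\beta_j>1\Big\}.$$

For a product $p$, call the weights *tempered* if $R_i,C_j$ are nondecreasing and $R_i^2/p^r_i,\ C_j^2/p^c_j$ are nonincreasing. Examples are $R_i^2=(p_i^r)^t$ for $0\le t\le1$, and $R_i=\sqrt{p^r_i}+t$ for $t\ge0$. These include the population versions of all the weights tested in [1].

**Theorem 2.2.**

*(i) For any $p$ and any nondecreasing weights, if $\Gamma_k\ge c_\eta\log^2(2n)$, then each $M\in\mathcal M_{(1+\eta)k}$ is recovered with high probability.*

*(ii) For a product $p$ and tempered weights, if $\Gamma_k\le\eta/8$, then some rank-one $M\in\mathcal M_{(1-\eta)k}$ is recovered with probability at most $1/4$.*

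For uniform weights and a product $p$,

$$\Gamma_k=\frac k2\min_{i+j=k+1}p_i^rp_j^c .$$

The unweighted program is thus governed by an antidiagonal of $p$. The comparison in [1, 2] uses the corner entry $p_{11}$, which can be much smaller.

**Theorem 2.3.** *Suppose that $\Delta_k(p)\ge c_\eta\log^2(2n)$.*

*(i) If $p$ is a product, then all tempered weights, including the uniform ones, recover each $M\in\mathcal M_{(2+\eta)k}$ with high probability. The constant 2 cannot be lowered.*

*(ii) For arbitrary $p$, uniform weights recover each $M\in\mathcal M_{(4+\eta)k}$ with high probability.*

*Conversely, let $p$ be arbitrary. If some estimator, which may know $p$, recovers each rank-one matrix in $\mathcal M_k$ with probability at least $3/4$, then $\Delta_k(p)\ge1/2$.*

So if any method completes $\mathcal M_k$ from a product $p$, the unweighted program completes $\mathcal M_{(2+\eta)k}$ from $2c_\eta\log^2(2n)\,p$.

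Between $k$ and $2k$ the weights matter, and we turn to learning them in the two-stage model of [1]. Stage one provides $m$ independent positions drawn from $\bar p=p/\sum_{ij}p_{ij}$. A *rule*, possibly randomized, turns them into weights. Stage two draws $\Omega$ independently. With $\bar p^r,\bar p^c$ the marginals of $\bar p$, put

$$\rho=\max(\bar p^r_k,\bar p^c_k).$$

Given $\eta,\epsilon\in(0,1)$ with $(1+\eta)k\le n$, our rule uses

$$\delta=\frac{\eta^2}{40},\qquad h=\Big\lfloor\frac{\eta^3k}{160}\Big\rfloor,\qquad\tau=4\log\frac{320\,n}{\eta^3\epsilon k}.$$

*Mark* the $k+h$ least frequently drawn rows, and also every row drawn at most $\tau$ times. Set $R_i^2=\delta$ on marked rows and $R_i^2=1$ elsewhere. Treat the columns in the same way.

**Theorem 2.4.** *Let $p$ be a product with $\Delta_k(p)\ge c_\eta\log^2(2n)$, and let $m\ge2\tau/\rho$. With probability at least $1-\epsilon$ over stage one, these weights recover each $M\in\mathcal M_{(1+\eta)k}$ with high probability over stage two. If all $p_{ij}\le1$, then $m=O_{\eta,\epsilon}(n\sqrt k)$ always suffices.*

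For comparison, take both factors of $p$ to be of order $\log^2n/k$ on $k/2$ indices and equal to 1 elsewhere. Then (1) holds, and the sample size in [1] has order $n^2k^2/\log^3n$. Replacing Hoeffding's inequality there by a multiplicative Chernoff bound would still leave $nk/\log n$.

Call weights *$K$-valid* for $p$ if they recover each $M\in\mathcal M_K$ with probability at least $1/2$. Both Theorem 2.4 and the proof in [1] produce valid weights, since their stage-one events do not involve $M$.

**Theorem 2.5.**

*(i) For each $\eta\in[0,1)$ there is $c>0$ with the following property. Let $1/c\le k\le cn$, $k^{-1/2}\le\lambda\le1$ and $m\le c(n/\lambda)\log(n/k)$. For every rule there is a product $p\le1$ with*

$$\Delta_k(p)\ge c\lambda\sqrt k,\qquad\lambda/n\le\rho\le2\lambda/n,$$

*for which the learned weights are $(1+\eta)k$-valid with probability at most $e^{-k}$.*

*(ii) There is an absolute $c>0$ with the following property. Let $k\le n/4$, $1\le\Delta\le c\sqrt k$ and $m\le cn\sqrt k/\Delta^2$. There is a fixed rank-one $M\in\mathcal M_{1.005k}$ such that every rule, for some product $p\le1$ with $\Delta_k(p)\ge\Delta$, recovers $M$ with probability at most $1/5$.*

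For fixed $\eta,\epsilon$, part (i) matches the size $\rho^{-1}\log(n/k)$ of Theorem 2.4 up to a constant whenever $\lambda\gtrsim\log^2n/\sqrt k$. Part (ii) shows that under (1), order $n\sqrt k/\log^4n$ draws are needed even for a single matrix known to the rule.

## 3 Empirical Estimation

Call row $i$ *light* if $p^r_i<p^r_k/8$. There are fewer than $k$ light rows. Say that the rows are *resolved* if $m\bar p^r_k\ge2\tau$. Use the same terms for columns.

**Lemma 3.1.** *With probability at least $1-\epsilon/2$, at most $h$ light rows are unmarked and, if the rows are resolved, exactly $k+h$ rows are marked. The same holds for columns.*

For the lower bounds we hide a set of rarely sampled indices. Fix $S\subset[n]$ with $|S|\le n/2$, and fix $0<\xi\le\lambda\le1$. For $A\subset S$, let $p^A$ be the product whose two factors, before sorting, equal $\xi$ on $A$, $\lambda$ on $S\setminus A$, and 1 outside $S$.

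**Lemma 3.2.** *Let $A$ be a uniformly random $s$-subset of $S$, where $s\le k$, and take $m$ stage-one draws from $p^A$.*

*(i) If a set $L$ with $|L|\le l\le|S|$ is computed from the draws and independent randomness, then for $x>0$,*

$$\Pr(|A\cap L|\ge x)\le e^{4mk\lambda/n}\,2^k\,(l/|S|)^x .$$

*(ii) Let $D$ be the set of indices in $S$ occurring as a coordinate of some draw. Then $\mathbb E|D|\le4m|S|\lambda/n$. Given the draws and $A\cap D$, the set $A\setminus D$ is uniform among the subsets of $S\setminus D$ of its size.*

### 3.1 Proof of Lemma 3.1

Put $t=\max(\tau,m\bar p^r_k/2)$. The count of a light row has mean at most $t/4$. By Chernoff's bound it exceeds $t$ with probability at most $(e/4)^t\le e^{-\tau/4}$. If the rows are resolved, the count of a row $i\ge k$ has mean at least $2t$, and is at most $t$ with probability at most $e^{-t/4}\le e^{-\tau/4}$.

Call these events errors, counting the second kind only in the resolved case. The expected number of errors is at most $ne^{-\tau/4}=\eta^3\epsilon k/320$. By Markov's inequality there are at most $h$ errors with probability at least $1-\epsilon/2$.

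Assume this event. If the rows are not resolved, then $t=\tau$, so every row with count at most $t$ is marked. If they are resolved, fewer than $k+h$ rows have count at most $t$. These are all among the $k+h$ least frequent rows, and no further row is marked. In both cases every unmarked light row is an error. ∎

### 3.2 Proof of Lemma 3.2

Each factor of $p^A$ has sum at least $n/2$, and this sum is within $k\lambda$ of the sum for $p^\emptyset$. Since $p^A\le p^\emptyset$, we have $\bar p^A\le(1+2k\lambda/n)^2\bar p^\emptyset$ entrywise. Drawing from $p^\emptyset$ instead therefore costs a factor of at most $e^{4mk\lambda/n}$, and makes $L$ independent of $A$.

List $A$ in random order. Any $\lceil x\rceil$ specified members all lie in $L$ with probability at most $(l/|S|)^x$. There are at most $2^k$ ways to specify them, which proves (i).

Each coordinate of a draw lies in $S$ with probability at most $2|S|\lambda/n$, which bounds $\mathbb E|D|$. The normalizing constant is the same for all $s$-subsets. Hence the likelihood of the draws depends on $A$ only through $A\cap D$, which proves (ii). ∎

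## 4 Matrix Completion Guarantees

Let $P=UU^T$, $Q=VV^T$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The projections onto the tangent space $T$ and its orthogonal complement are

$$\mathcal P_TX=PX+XQ-PXQ,\qquad\mathcal P_{T^\perp}X=P^\perp XQ^\perp .$$

Fix numbers $\hat a_i\ge\max(\|u_i\|^2,n^{-10})$ and $\hat b_j\ge\max(\|v_j\|^2,n^{-10})$. We combine the spectral norm $\|\cdot\|$ with the weighted norms of [2]:

$$N(X)=\max_{i,j}\Big\{\|X\|,\ \frac{\|X_{i\cdot}\|}{\hat a_i^{1/2}},\ \frac{\|X_{\cdot j}\|}{\hat b_j^{1/2}},\ \frac{|X_{ij}|}{(\hat a_i\hat b_j)^{1/2}}\Big\}.$$

We have $N(UV^T)\le1$, and zeroing rows or columns does not increase $N$. If $\|\Phi\|\le t$ and $\|\Phi_{i\cdot}\|\le t\hat a_i^{1/2}$ for all $i$, then

$$N(\Phi X)\le t\max_j\big\{\|X\|,\ \hat b_j^{-1/2}\|X_{\cdot j}\|\big\}\le tN(X).\tag{3}$$

This applies to $\Phi=P$ with $t=1$. A symmetric statement holds for right multiplication.

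Call $E\subset[n]^2$ *$(\Lambda,\eta)$-removable* if:

- **(R1)** some $H\in T^\perp$ equals $UV^T$ on $E$ and has $\|H\|\le1-\eta$ and $N(H)\le\Lambda$;
- **(R2)** for every matrix $F$, some $H\in T^\perp$ equals $F$ on $E$ and has $N(H)\le\Lambda N(F)$.

**Lemma 4.1.** *If $E$ is $(\Lambda,\eta)$-removable and $p_{ij}\ge c_{\Lambda,\eta}(\hat a_i+\hat b_j)\log^2(2n)$ off $E$, then uniform weights recover $M$ with high probability.*

*Proof.* We use the golfing scheme of [5, 2], moving each residual off $E$ before sampling it. Put

$$J=\lceil40\log(2n)\rceil,\qquad\omega=\frac{\eta}{10(1+\Lambda)},\qquad\varepsilon=\frac{\omega}{3(1+\Lambda)}.$$

Write $\Omega$ as a union of $J$ independent batches with inclusion probabilities $q_{ij}=1-(1-\min(p_{ij},1))^{1/J}$. Off $E$, either $q_{ij}=1$ or $q_{ij}\ge p_{ij}/J\ge L(\hat a_i+\hat b_j)$, where $L$ is as large a multiple of $\varepsilon^{-2}\log(2n)$ as we wish. For $G$ vanishing on $E$, let $\mathcal R_tG$ keep the entries in batch $t$ and divide them by $q_{ij}$.

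*One batch.* Fix such a $G$ with $N(G)=1$, and let $W=\mathcal R_tG-G$. Each of

$$W,\qquad\hat a_i^{-1/2}W_{i\cdot}V,\qquad\hat b_j^{-1/2}U^TW_{\cdot j}$$

is a sum of independent centered matrices, one for each entry off $E$ with $q_{ij}<1$. The terms have norm at most $1/L$, because $|G_{ij}|\le(\hat a_i\hat b_j)^{1/2}$. The variance parameters are also at most $1/L$. Indeed, summing over these entries gives $\sum_jG_{ij}^2/q_{ij}\le1/L$ and $\sum_jG_{ij}^2\hat b_j/q_{ij}\le\hat a_i/L$, and likewise for columns.

By the matrix Bernstein inequality [17, Theorem 1.6], each sum has norm greater than $\varepsilon$ with probability at most $2n\exp(-L\varepsilon^2/3)$. Apply (3) to $PW=P(PW)$, and its symmetric form to $WQ$ and $PWQ$. With probability at least $1-(2n)^{-20}$ we obtain

$$\|W\|\le\varepsilon,\qquad N(\mathcal P_TW)\le3\varepsilon .$$

*Iteration.* Let $G_1=G$ vanish on $E$ with $N(G)\le1+\Lambda$. Given $G_t$, let $W_t=\mathcal R_tG_t-G_t$. By (R2) we may choose $G_{t+1}$ vanishing on $E$ with

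$$\mathcal P_TG_{t+1}=-\mathcal P_TW_t,\qquad N(G_{t+1})\le(1+\Lambda)N(\mathcal P_TW_t).$$

Batch $t$ is independent of $G_t$, so the one-batch estimate gives $N(G_{t+1})\le\omega N(G_t)$. The matrix $Y=\sum_{t\le J}\mathcal R_tG_t$ is supported on $\Omega$, and $\mathcal P_T(Y-G)=\mathcal P_TW_J$. Hence

$$\|Y-G\|\le3\omega(1+\Lambda)\le\frac\eta2,\qquad\|\mathcal P_T(Y-G)\|\le\omega^J\le\zeta:=\frac{\eta\,(2n)^{-40}}{1+\Lambda}.$$

*Uniqueness.* Run the iteration for $G=F-H$, with $F=UV^T$ and $H$ from (R1), and with each $F=n^{-10}e_ie_j^T$ and $H$ from (R2). The total failure probability is at most $J(n^2+1)(2n)^{-20}\le(2n)^{-10}$.

Let $Z$ vanish on $\Omega$, with components $Z_T$ and $Z_\perp$. Since $\langle Y,Z\rangle=0$,

$$|\langle F,Z_T\rangle|\le(\|\mathcal P_{T^\perp}G\|+\eta/2)\|Z_\perp\|_*+\zeta\|Z_T\|_* .$$

Summing over the choices $F=n^{-10}e_ie_j^T$ and absorbing the last term gives $\|Z_T\|_*\le4(1+\Lambda)n^{12}\|Z_\perp\|_*$. The choice $F=UV^T$ then gives $|\langle UV^T,Z\rangle|\le(1-\eta/4)\|Z_\perp\|_*$. By the subgradient inequality,

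$$\|M+Z\|_*\ge\|M\|_*+\langle UV^T,Z\rangle+\|Z_\perp\|_*\ge\|M\|_*+\tfrac\eta4\|Z_\perp\|_* .$$

Finally, $Z_\perp=0$ forces $Z_T=0$. ∎

### 4.1 Proof of Theorem 2.1

Take $\hat a_i=\|u_i\|^2+n^{-10}$ and $\hat b_j=\|v_j\|^2+n^{-10}$. By Lemma 4.1 it suffices to show that $E$ is $(80\eta^{-3},\eta/2)$-removable. We may assume $E\ne\emptyset$.

The existence of a triangular contraction sending $V$ to $U$ under a condition like (2) is classical interpolation in nest algebras [14, 15]. We also need a strict margin and bounds on rows, columns and entries. We obtain these from a recursive least squares construction.

**Step 1: extension from a rectangle.** Let $A$ and $B$ be the sets of rows and columns meeting $E$. Submatrices are padded with zeros when necessary. By (2), $\|P_{AA}\|,\|Q_{BB}\|\le1-\eta$. For $X$ supported on $A\times B$, define

$$\mathcal E(X)=P^\perp(I-P_{AA})^{-1}X(I-Q_{BB})^{-1}Q^\perp\in T^\perp .$$

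This matrix equals $X$ on $A\times B$. Write $(I-P_{AA})^{-1}=I+P_{AA}(I-P_{AA})^{-1}$. The second term satisfies the hypotheses of (3) with $t=1/\eta$. Therefore

$$N(\mathcal E(X))\le4(1+1/\eta)^2N(X)\le16\eta^{-2}N(X).\tag{4}$$

Taking $X=F_{AB}$ proves (R2). The column and row spaces of $\mathcal E(X)$ lie in $P^\perp\mathbb R^A$ and $Q^\perp\mathbb R^B$, so

$$\|\mathcal E(X)\|=\sup_{0\ne x\in\mathbb R^A,\ 0\ne y\in\mathbb R^B}\frac{|x^TXy|}{\|P^\perp x\|\,\|Q^\perp y\|}.\tag{5}$$

**Step 2: an ordering of rows and columns.** Put $\gamma=1-\eta/2$. Let $\tilde u_i=u_i/\sqrt\gamma$ for $i\in A$, and $\tilde v_j=v_j/\sqrt\gamma$ for $j\in B$. These vectors satisfy (2) with $\eta/2$ in place of $\eta$. Set

$$U_0=\Big(I-\sum_{i\in A}\tilde u_i\tilde u_i^T\Big)^{1/2},\qquad V_0=\Big(I-\sum_{j\in B}\tilde v_j\tilde v_j^T\Big)^{1/2}.$$

Stack $U_0$ and the rows $\tilde u_i^T$ to form $\tilde U$, and form $\tilde V$ likewise. Both have orthonormal columns.

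For $i=1,\dots,|A|$ in turn, first *read* every unread column $j\in B$ with $(i,j)\notin E$, and then *write* row $i$. At the end, read the remaining columns. Since $E$ is a staircase, row $i$ precedes column $j$ exactly when $(i,j)\in E$. At each moment let

$$\Pi=I-\sum_{i\text{ written}}\tilde u_i\tilde u_i^T-\sum_{j\text{ unread}}\tilde v_j\tilde v_j^T .$$

Initially $\Pi=V_0^2$, and finally $\Pi=U_0^2$. Condition (2) gives $\Pi\succeq(\eta/2)I$ initially and just after each row is written. Reading only increases $\Pi$, so this bound holds throughout.

**Step 3: a contraction.** We define a linear map $Y$ from inputs $y=(y_0,(y_j)_{j\in B})$ to outputs $z=(z_0,(z_i)_{i\in A})$, where $y_0,z_0\in\mathbb R^r$. Maintain a state $f\in\mathbb R^r$, and call $f^T\Pi f$ its energy.

- Start with $f=V_0^{-1}y_0$. The energy is $\|y_0\|^2$.
- On writing row $i$, output $z_i=\tilde u_i^Tf$ and keep $f$. The energy falls by exactly $z_i^2$.
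- On reading column $j$, replace $f$ by $f_+=\Pi_+^{-1}(\Pi f+\tilde v_jy_j)$, where $\Pi_+=\Pi+\tilde v_j\tilde v_j^T$.
- Finish with $z_0=U_0f$, so that $\|z_0\|^2$ is the remaining energy.

Reading column $j$ raises the energy by at most $y_j^2$, because Cauchy–Schwarz gives

$$f_+^T\Pi_+f_+=f_+^T\Pi f+(\tilde v_j^Tf_+)y_j\le(f_+^T\Pi_+f_+)^{1/2}(f^T\Pi f+y_j^2)^{1/2}.$$

Thus $\|Y\|\le1$. By the ordering, $Y_{ij}=0$ on $E$.

On the input $\tilde Vg$ the state is always $g$, so $Y\tilde V=\tilde U$. Since $Y$ is a contraction, also $Y^T\tilde U=\tilde V$. Consequently

$$Y-\tilde U\tilde V^T=(I-\tilde U\tilde U^T)\,Y\,(I-\tilde V\tilde V^T).\tag{6}$$

Since $\|\tilde u_i\|^2\le2\hat a_i$ and $\Pi\succeq(\eta/2)I$, the number $z_i^2$ is at most $4\hat a_i/\eta$ times the current energy. On the input $e_j$, the energy is zero until column $j$ is read. It then becomes $\tilde v_j^T\Pi_+^{-1}\tilde v_j\le4\hat b_j/\eta$ and never rises again. Hence

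$$\|Y_{i\cdot}\|^2\le4\hat a_i/\eta,\qquad\|Y_{\cdot j}\|^2\le4\hat b_j/\eta,\qquad Y_{ij}^2\le16\hat a_i\hat b_j/\eta^2 ,$$

and so $N(Y_{AB})\le4/\eta$.

**Step 4: the certificate.** Let $X=(UV^T)_{AB}-\gamma Y_{AB}=\gamma(\tilde U\tilde V^T-Y)_{AB}$. Then $X=UV^T$ on $E$ and $N(X)\le5/\eta$. For $x\in\mathbb R^A$,

$$\|(I-\tilde U\tilde U^T)x\|^2=\|x\|^2-\|U^Tx\|^2/\gamma\le\|P^\perp x\|^2,$$

and similarly for $y\in\mathbb R^B$. By (5) and (6), $\|\mathcal E(X)\|\le\gamma$. Together with (4), this proves (R1) for $H=\mathcal E(X)$. ∎

### 4.2 Proof of Theorem 2.2(i)

The weighted program for $M$ is the unweighted program for $RMC$. We use the following estimate, in the manner of [2]. If $M\in\mathcal M_K$, then row $i$ of $RMC$ has leverage score

$$\ell_i\le\frac{R_i^2}{w(K)},\qquad w(K)=\min\Big\{\sum_iR_i^2t_i\ :\ 0\le t_i\le1,\ \sum_it_i=K\Big\}.\tag{7}$$

Indeed, $\ell_i=R_i^2u_i^T(U^TR^2U)^{-1}u_i$. For a unit vector $g$, the choice $t_i=K(u_i^Tg)^2$ shows that $g^TU^TR^2Ug\ge w(K)/K$. The same estimate holds for the column scores $\ell'_j$.

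Rescaling $t$ shows that $w((1+\eta)k)\ge(1+\eta)w(k)$. Hence $\ell_i\le a_i/(1+\eta)$ and $\ell'_j\le b_j/(1+\eta)$. Bounding the norm by the trace, we see that the staircase $E=\{(i,j):\alpha_i+\beta_j\le1\}$ satisfies (2) for $RMC$ with margin $\eta/2$.

Off $E$ we have $p_{ij}\ge\Gamma_k(a_i+b_j)$ and $a_i+b_j\ge(\alpha_i+\beta_j)/n>1/n$. Theorem 2.1 applies. ∎

### 4.3 Proof of the guarantees in Theorem 2.3

(i) We may assume $2k\le n$, since otherwise the class is empty. By Theorem 2.2(i) it suffices to show that $\Gamma_{2k}\ge\Delta_k(p)$.

Define $a,b,\alpha,\beta$ at level $2k$. Then $\alpha_k,\beta_k\le1/2$, so $\alpha_i+\beta_j>1$ forces $\max(i,j)>k$. For tempered weights, $p_{ij}/(a_i+b_j)$ is nondecreasing in both indices. It therefore suffices to bound this ratio at $(k,1)$ and, symmetrically, at $(1,k)$.

Put $\sigma=\sum_{i\le k}p_i^r$. Temperedness gives $a_k\le p_k^r/(2\sigma)$ and $b_1\le1/(2k)\le p^r_k/(2\sigma)$. Hence $p_{k1}/(a_k+b_1)\ge p_1^c\sigma\ge\Delta_k(p)$.

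(ii) The set $E=\{(i,j):p_{ij}<\Delta_k(p)/k\}$ has fewer than $k$ entries in each row and column. Put $K=(4+\eta)k$ and $\hat a_i=\hat b_j=1/K$. We check removability by a Neumann series, as in [16].

Write $\|X\|_\infty$ for the largest absolute entry. For $X$ supported on $E$,

$$\|X\|\le k\|X\|_\infty,\qquad N(X)\le K\|X\|_\infty,\qquad\|\mathcal P_TX\|_\infty\le(3k/K)\|X\|_\infty .$$

So for every $F$ there is an $X$ supported on $E$ with $X-\mathcal P_TX=F$ on $E$ and $\|X\|_\infty\le N(F)/(K-3k)$. The matrix $H=P^\perp XQ^\perp$ then has $\|H\|\le N(F)/(1+\eta)$ and $N(H)\le16N(F)$. Lemma 4.1 applies. ∎

### 4.4 Proof of Theorem 2.4

Assume the conclusions of Lemma 3.1 for rows and columns, and put $K=(1+\eta)k$. The squared weights of the light rows sum to at most $\delta k+h\le\delta k(1+\eta/4)$. The same holds for the light columns.

In (7) we always have $w(K)\ge\delta K$. On a resolved side we also have $w(K)\ge K-k-h\ge\eta k/2$. At least one side is resolved, because $m\rho\ge2\tau$. The leverage scores of $RMC$ on the light rows and light columns therefore sum to at most

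$$\frac{1+\eta/4}{1+\eta}+\frac{2\delta(1+\eta/4)}{\eta}\le1-\frac{3\eta}8+\frac\eta{16}\le1-\frac\eta4 .$$

Let $E$ be the rectangle formed by the light rows and light columns. Off $E$ we have $p_{ij}\ge\Delta_k(p)/(8k)$, and every leverage score is at most $1/(\delta k)$. Theorem 2.1 applies.

If $p\le1$, then $\rho^2\ge\bar p_{kk}\ge p_{kk}/n^2\ge\Delta_k(p)/(kn^2)$. Hence $2\tau/\rho\le2\tau n\sqrt{k/\Delta_k(p)}=O_{\eta,\epsilon}(n\sqrt k)$. ∎

## 5 Lower Bounds and Examples

**Lemma 5.1.** *If $\Omega$ misses $A\times B$ and $M$ minimizes the unweighted program, then*

$$\sum_{i\in A}u_iu_i^T+\sum_{j\in B}v_jv_j^T\preceq I .$$

*Proof.* Optimality provides a subgradient $Y$ of the nuclear norm at $M$ that is supported on $\Omega$. It satisfies $\|Y\|\le1$ and $YV=U$. Thus $U_A=Y_{A,B^c}V_{B^c}$, and $U_A^TU_A\preceq V_{B^c}^TV_{B^c}=I-V_B^TV_B$. ∎

For $M=xy^T$, the leverage scores of $RMC$ are the probability vectors $\ell_i=R_i^2x_i^2/\|Rx\|^2$ and $\ell'_j=C_j^2y_j^2/\|Cy\|^2$. By the lemma, recovery fails whenever

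$$\Omega\cap(A\times B)=\emptyset\quad\text{and}\quad\ell(A)+\ell'(B)>1 .\tag{8}$$

### 5.1 Proof of Theorem 2.2(ii)

The ratio $p_{ij}/(a_i+b_j)$ is nondecreasing in both indices, and both $(k,1)$ and $(1,k)$ satisfy $\alpha_i+\beta_j>1$. So $\Gamma_k$ is attained at some $i,j\le k$. By symmetry assume $a_i\ge b_j$.

For $i'\le i$ and $j'\le j$ we have $p_{i'j'}/a_{i'}\le p_{ij}/a_i\le2\Gamma_k\le\eta/4$. Each column $j'\le j$ is therefore observed in some row of $[i]$ with probability at most $\eta\alpha_i/4$. Let $B$ consist of the columns in $[j]$ for which this does not happen.

Take $y=\mathbf 1_{[k]}$, so that $\ell'=b$ on $[k]$. By Markov's inequality, with probability at least $3/4$,

$$\ell'(B)\ge\beta_j(1-\eta\alpha_i)>(1-\alpha_i)(1-\eta\alpha_i).$$

Let $x$ equal 1 on $[i]$, $\sqrt{1-\eta}$ on $[k]\setminus[i]$, and 0 elsewhere. Then $xy^T\in\mathcal M_{(1-\eta)k}$, and

$$1-\ell([i])=\frac{(1-\eta)(1-\alpha_i)}{1-\eta+\eta\alpha_i}\le(1-\alpha_i)(1-\eta\alpha_i).$$

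So (8) holds for $[i]\times B$. ∎

### 5.2 Proof of Theorem 2.5(i)

Put $\gamma=(1-\eta)/8$ and $K=\lceil(1+\eta)k\rceil$. Use the products $p^A$ with

$$S=[\lfloor n/2\rfloor],\qquad|A|=\lfloor(1-\gamma)k\rfloor,\qquad\xi=\sqrt{\gamma/(4k)} .$$

Then $\Delta_k(p^A)\ge\gamma k\xi\lambda\ge c\lambda\sqrt k$ and $\lambda/n\le\rho\le2\lambda/n$.

Given weights, let $L_r$ be $K$ rows of least weight, let $L_c$ be $K$ columns of least weight, and put $L=L_r\cup L_c$. We claim that $(1+\eta)k$-valid weights satisfy $|A\cap L|\ge\gamma k$.

Suppose not, and put $A'=A\setminus L$. For small $c$ we have $\gamma k\ge2$, so

$$\frac{2|A'|}{K}\ge\frac{2-5\gamma}{2-7.5\gamma}>1+\gamma .$$

Let $x$ be the indicator of $A'$ together with $K-|A'|$ members of $L_r$. Define $y$ likewise with $L_c$. Then $xy^T\in\mathcal M_K$. No added index has greater weight than a member of $A'$, so $\ell(A'),\ell'(A')\ge|A'|/K$.

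A column of $A'$ is observed in some row of $A'$ with probability at most $k\xi^2=\gamma/4$. With probability at least $3/4$, such columns have total $\ell'$-mass at most $\gamma$. Deleting them from $A'\times A'$ leaves a rectangle satisfying (8). The weights are therefore not valid, which proves the claim.

Now take $A$ at random. We have $|L|\le4k$ and $|S|\ge n/3$. By Lemma 3.2(i), the learned weights are valid with probability at most

$$(n/k)^{4ck}\,2^k\,(12k/n)^{\gamma k}\le e^{-k},$$

provided $c$ is small enough. Some fixed $A$ does no better than this average. ∎

### 5.3 Proof of Theorem 2.5(ii)

Put $d=\lceil k/200\rceil$, which is at most $k/100$ for small $c$. Use the products $p^A$ with

$$S=[k+d],\qquad|A|=k-d,\qquad\xi=\frac1{10\sqrt k},\qquad\lambda=\frac{2000\Delta}{\sqrt k}.$$

Then $\Delta_k(p^A)\ge d\xi\lambda\ge\Delta$. Let $M=\mathbf 1_S\mathbf 1_S^T\in\mathcal M_{1.005k}$, and take $A$ at random.

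Put $t=1/(100\xi\lambda)=k/(20000\Delta)$. By Lemma 3.2(ii) and Markov's inequality, $|D|\le t$ with probability at least $0.9$ when $c$ is small. Condition on such draws, on $A\cap D$, and on the weights.

Let $S_0=S\setminus D$ and $G=S_0\setminus A$. By symmetry assume $\ell(S_0)\ge\ell'(S_0)$. Since $|S_0|\ge k/2$ and $|G|\le2d$, each index of $S_0$ lies in $G$ with conditional probability at most $0.04$.

Let $X$ be the set of rows in $A\setminus D$ with no observation in the columns $S\setminus G$. A row of $A\setminus D$ is excluded from $X$ with probability at most $k\xi^2+t\xi\lambda=0.02$. Hence

$$\mathbb E\big[\ell(S_0\setminus X)+\ell'(G)\big]\le(0.04+0.02+0.04)\,\ell(S_0).$$

By Markov's inequality, $\ell(X)>\ell'(G)$ with conditional probability at least $0.9$. In that case $X\times(S\setminus G)$ satisfies (8). Recovery therefore fails with probability at least $0.81$ on average over $A$, and hence for some fixed $A$. ∎

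Allowing zero weights would not help in either part. A row or column of weight zero must be fully observed for the solution to be unique, and each one contains an entry sampled with probability at most $\xi$.

### 5.4 Proof of the lower bounds in Theorem 2.3

For sharpness of the constant 2, fix $\eta<1$. Apply Theorem 2.5(i) with $k=\lfloor cn\rfloor$, $\lambda=1$ and $m=0$ to the rule that returns uniform weights. We obtain a product $p$ with $\Delta_k(p)\ge c\sqrt k$ for which uniform weights are not $(1+\eta)k$-valid. Thus the constant cannot be lowered even when (1) holds with a polynomial factor to spare.

The converse is the missed-line argument of [4]. By symmetry, suppose that $\Delta_k(p)$ is attained in column $j$ on a set $A$ of $k$ rows. Let $B\ni j$ be any set of $k$ columns. The two matrices

$$M_\pm=\mathbf 1_A(\mathbf 1_{B\setminus\{j\}}\pm e_j)^T\in\mathcal M_k$$

agree on $\Omega$ with probability at least $1-\Delta_k(p)$. The success probabilities of any estimator on $M_+$ and $M_-$ therefore sum to at most $1+\Delta_k(p)$. If both are at least $3/4$, then $\Delta_k(p)\ge1/2$. ∎

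## 6 Conclusion

Under product sampling, weighting can enlarge the recoverable range of $\mu_0r$ by a factor 2 and, up to logarithmic oversampling, by no more. To obtain this gain, a rule need only locate most of the rarely sampled rows or most of the rarely sampled columns. In the worst case this takes $n^{3/2}/\sqrt{\mu_0r}$ preliminary draws, up to logarithms.

Some gaps remain. A factor $\log^2n$ separates our necessary and sufficient sampling rates, and we prove the necessity of the condition on $\Gamma_k$ only for tempered weights. We do not claim that the constant 4 for non-product distributions is optimal. Theorem 2.5 concerns the two-stage model of [1], in which the weights do not depend on $\Omega$.
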